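# The Round Complexity of Consensus-Based Bundle Adjustment on Image Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many communication rounds the consensus bundle adjustment of Eriksson et al. needs to halve a worst-case error near an exact solution. We consider a uniformly non-degenerate straight sequence of $m$ images with bounded track length, divided evenly among $l\ge2$ nodes in consecutive blocks. The best constant penalty takes $\Theta(m^2)$ rounds for calibrated cameras and $\Theta(m^3)$ for projective cameras, whatever the value of $l$. The best penalty schedule takes $\Theta(m^{3/2}l^{1/2})$ and $\Theta(m^{5/2}l^{1/2})$. The exponents come from the degree of the vector fields that generate the gauge group. We then let the nodes agree on local shapes instead of points. On uniformly non-degenerate sequences this converges at a linear rate independent of $m$ and $l$, provided the initial reprojection errors lie below a threshold that is also independent of both.

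## 1. Introduction

Reconstructions that outgrow one computer are commonly refined by consensus. In the formulation of Eriksson, Bastian, Chin and Isaksson [4], the $m$ cameras are divided among $l$ nodes. Each node adjusts its own copy of the points it sees, and a Douglas-Rachford iteration reconciles the copies. A round costs $O((m/l)^3)$, against $O(m^3)$ for a dense central step. The saving depends on the number of rounds, and [4] describes the rate of convergence, without proof, as inversely proportional to $l$.

Later work has moved the consensus to the cameras [18], used robust losses [13], weighted the points by their covariances [11], or replaced splitting by accelerated majorization [5]. Where these papers give guarantees, they concern convergence itself. To our knowledge none bounds the number of rounds in terms of $m$ and $l$. The closest study is by Konolige and Brown [10], on central conjugate gradient solvers. By analogy with elasticity they expect about $m$ iterations on a long road, and on city grids they measure a scaling worse than that analogy predicts, resembling a shell problem.

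General splitting theory does not settle the matter. The tight rates of Giselsson and Boyd [8] need strong convexity, and a node's objective is never strongly convex, since its part of the scene can be moved as a whole. Exact rates with singular objectives are known for two subspaces [1] and for quadratic averaging on a graph [7], with fixed parameters.

This paper asks what the gauge freedom of the individual nodes costs in rounds. We prove matching upper and lower bounds for the linearized iteration on straight sequences, for every constant penalty and for the best schedule. The lower bounds exceed $m$, although information crosses the network in at most $l$ rounds. We also show that the obstruction lies in the coordinates: the same splitting, applied to local shapes, has a rate independent of $m$ and $l$, even with noisy measurements.

Several ideas are borrowed. Drift along strips is classical in photogrammetry, and the difficulty with freely floating subdomains is well known in domain decomposition [6]. Local frames appear in submap methods [12] and relative bundle adjustment [14]. Our lower bound for schedules is a hybrid argument in the style of [2], and the matching schedule resembles the varying integration times of [16]. We pass from a resolvent bound to decay by a discrete form of an argument of Wei [17], and we use exponential weights as in [3].

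Sections 2 and 3 introduce the geometry and the iteration. Section 4 states the results and section 5 compares the resulting costs. All proofs are in the supplementary material.

## 2. Gauge Freedom and Bundle Adjustment

Bundle adjustment minimizes

$$\sum_{i,j}w_{ij}\,|u_{ij}-\pi(P_i,X_j)|^2 \tag{1}$$

over cameras $P_i$ and points $X_j$, where $w_{ij}\in\{0,1\}$ records visibility. The objective is invariant under a gauge group [15]. We write $\mathfrak g$ for the space of vector fields generating it.

| Cameras | Fields $\xi(X)$ in $\mathfrak g$ | $d=\dim\mathfrak g$ | Camera parameters $d_c$ | $p$ |
|---|---|---|---|---|
| calibrated | $b+aX+\omega\times X$ | 7 | 6 | 2 |
| projective | $b+AX+\langle c,X\rangle X$ | 15 | 11 | 3 |

In both cases the fields are polynomials of degree at most $p-1$.

Fix a reconstruction. For a displacement $v$ of the points, let $e_i(v)$ be the norm of the first-order change in image $i$, minimized over perturbations of camera $i$. This seminorm vanishes on gauge motions $v_j=\xi(X_j)$.

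A *sequence* with track length $r\ge3$ has $m>r$ cameras and $\bar m=m-r+1$ groups $G_1,\dots,G_{\bar m}$ of $q\ge8$ points. Group $G_s$ is seen exactly by cameras $s,\dots,s+r-1$. *Window* $s$ consists of $G_s$, $G_{s+1}$ and the cameras that see them. It is *non-degenerate* if:

- (a) the cameras have rank three and visible points have non-zero depth;
- (b) each camera is determined to first order by its image of any one group that it sees;
- (c) no non-zero gauge field vanishes on either group;
- (d) images $s+1$ and $s+2$ determine both groups to first order, up to a gauge motion.

A sequence is *regular* if every window, after a translation, lies in a fixed compact set $\mathcal K$ of non-degenerate windows. It is *straight* if the translation for window $s$ can be taken to be $-s\mathbf a$, for a fixed unit vector $\mathbf a$.

Such sequences exist for every $m$. Take $P_i=[\,I\mid -i\mathbf a\,]$ and let $G_s$ be a fixed generic group translated by $s\mathbf a$. Conditions (a)–(d) are then standard facts about resection and two-view reconstruction [9].

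For sequences, the constants $c,C>0$ and those implied by $\asymp$ depend only on $r$, $q$ and $\mathcal K$.

## 3. Proximal Splitting Near a Solution

Let $c_1,\dots,c_l$ partition the cameras, and let node $k$ hold a copy $x^k$ of the points it sees. Denote by $V$ the subspace on which all copies agree. The orthogonal projection $\Pi$ onto $V$ averages the copies, and $\Pi^\perp=I-\Pi$.

Suppose that the measurements are exact at a reference reconstruction, and that each camera is determined to first order by its image. Minimizing the error of image $i$ over nearby cameras gives a smooth function $g_i$ of the points. With $f(x)=\sum_k\sum_{i\in c_k}g_i(x^k)$, a round of [4] is

$$x=\operatorname{prox}_{f/\rho}(z),\qquad z^+=z-x+\Pi(2x-z), \tag{2}$$

with the subproblems solved near the reference. As in [4], $z$ is not rescaled when $\rho$ changes.

The Hessian $H$ of $f$ at the reference satisfies $\langle x,Hx\rangle=2\sum_k\sum_{i\in c_k}e_i(x^k)^2$. The derivative of (2) is

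$$T_\rho z=\Pi x+\Pi^\perp u,\qquad\text{where } z=x+u,\quad u=Hx/\rho. \tag{3}$$

Equivalently $T_\rho=\frac12\big(I+(2\Pi-I)(2Q-I)\big)$ with $Q=\rho(\rho+H)^{-1}$. Direct expansion gives

$$z-T_\rho z=\Pi^\perp x+\Pi u,\qquad |z|^2-|T_\rho z|^2=\tfrac2\rho\langle x,Hx\rangle+|z-T_\rho z|^2. \tag{4}$$

In particular $\|T_\rho\|\le1$.

Let $N=\ker H$ and $F=N\cap V$. We assume that the scene is infinitesimally rigid, so that $F$ consists of the gauge motions. For regular sequences this follows from Lemma C.1. Each $T_\rho$ fixes $F$ pointwise and preserves $F^\perp$, and the *error* of a state is its distance from $F$.

Let $R(\rho)$ be the least $t$ with $\|T_\rho^t\|\le\frac12$ on $F^\perp$. Let $R_*$ be the least $t$ for which some product of $t$ operators $T_\rho$, with arbitrary positive penalties, has norm at most $\frac12$ on $F^\perp$.

Lower bounds for (3) apply to the nonlinear iteration. For a fixed number of rounds and penalties in any compact subset of $(0,\infty)$, a run of (2) with initial perturbation of size $\epsilon$ agrees with the linearized run up to $O(\epsilon^2)$.

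Finally, put $V_0=V\cap F^\perp$, assume that $V_0$ and $V^\perp$ are non-zero, and define $L=\|H\|$ and

$$\sin\theta=\min_{v\in V_0,\,|v|=1}\operatorname{dist}(v,N),\qquad \lambda=\min_{v\in V_0,\,|v|=1}\langle v,Hv\rangle,$$

$$S=\max_{w\in V^\perp,\,|w|=1}\ \min_{v\in V}\ \langle w+v,H(w+v)\rangle .$$

Here $\theta$ is the Friedrichs angle between $V$ and $N$. It is small when some deformation of the scene is close to a gauge motion on every node.

## 4. Distributed Bundle Adjustment

### 4.1. Convergence Analysis

The first two results hold for every scene and partition satisfying the assumptions of section 3.

**Theorem 4.1** *(Schedules)*

$$\frac1{2\sin\theta}\le R_*\le\frac{12}{\sin\theta}.$$

*Moreover, there is a unit vector $v\in V_0$ such that, starting (3) from $v$ with any penalties, the state and the point copies both have error at least $1-t\sin\theta$ after $t$ rounds.*

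One starting point defeats all schedules, so adaptive penalty rules are covered. Its copies agree, as the initialization in [4] requires.

**Theorem 4.2** *(Constant penalty) For every $\rho>0$,*

$$\tfrac12\max\{\rho/\lambda,\ S/\rho\}\le R(\rho)\le225\max\{\rho/\lambda,\ L/\rho\}.$$

The lower bounds here use general states $z$, whose copies need not agree.

For sequences we use the even partition $c_k=\{b_{k-1}+1,\dots,b_k\}$, with cuts $b_k=\lfloor km/l\rfloor$.

**Theorem 4.3** *(Sequences) Consider a straight regular sequence with exact measurements, $m\ge\max\{48,8r\}$, and the even partition with $2\le l\le m$. Then*

$$\lambda\asymp m^{-2p},\qquad S\asymp L\asymp1,\qquad 1/\sin\theta\asymp m^{p-1/2}\,l^{1/2}.$$

*Consequently*

$$R(\rho)\asymp\rho\,m^{2p}+\frac1\rho,\qquad \min_\rho R(\rho)\asymp m^p,\qquad R_*\asymp m^{p-1/2}\,l^{1/2}.$$

*Suppose further that $l\ge24$, and that the penalty, the averaging and the error all use fixed positive definite weights $W_j^k\preceq w_1I$, with $W_j^k\succeq w_0I$ on shared points. Then $R_*\ge c\sqrt{w_0/w_1}\;m^{p-1}l$.*

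With a constant penalty, two nodes therefore need as many rounds as $m$ nodes, up to a constant factor. The last statement shows that even an arbitrarily small weight on unshared points does not remove the obstruction.

The slow deformations are built from the gauge fields

$$h_b(X)=\langle\mathbf a,X-b\mathbf a\rangle^{p-2}\,(X-b\mathbf a). \tag{5}$$

Applying $h_b$ only beyond the cut $b$ acts like a hinge. It creates a mismatch of order one on the shared points, but moves the far end of the scene by an amount of order $m^{p-1}$. For calibrated cameras this is scale drift. The projective group has quadratic fields, which cost one more power of $m$.

### 4.2. Consensus on Shape

We now choose coordinates in which a hinge is a local change. Let $(P^0,X^0)$ be an initial estimate forming a regular sequence. Write $X_s^0$ for the points of $G_s$, and put $|\xi|_s=|\xi(X^0_s)|$ for $\xi\in\mathfrak g$. Parametrize the points by

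$$X_s=\gamma_s(X_s^0+\sigma_s),\qquad \gamma_1=\mathrm{id},\qquad \gamma_{s+1}=\gamma_s\circ\exp\tau_s. \tag{6}$$

The *shape* $\sigma_s\in\mathbb R^{3q}$ is orthogonal to all gauge motions of $X^0_s$. The *transition* $\tau_s\in\mathfrak g$ is measured in the norm $|\cdot|_s$. We collect these variables in $\alpha$, and write $|\alpha|_\infty$ for the largest of their norms.

By gauge invariance, image $i$ can be evaluated in the frame of the first group it sees, with the camera optimized near $P_i^0$. Its cost $g_i(\alpha)$ then involves only the shapes of its own groups and the transitions between them. Each node keeps copies of the variables that occur in its costs, and $\Pi$ averages these copies.

> **Algorithm 1** Shape consensus
>
> **input:** measurements, $(P^0,X^0)$, partition $c_1,\dots,c_l$, radius $\delta$
>
> **initialize:** $z\leftarrow0$
>
> **repeat**
> - $\alpha^k\leftarrow\arg\min_{|\alpha|_\infty\le\delta}\ \sum_{i\in c_k}g_i(\alpha)+\frac12|\alpha-z^k|^2$, in parallel over $k$
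> - $z\leftarrow z-\alpha+\Pi(2\alpha-z)$
>
> **until** convergence

**Theorem 4.4** *(Uniform convergence) There are $\varepsilon_0,\delta,C>0$ and $\kappa<1$, depending only on $r,q,\mathcal K$, with the following property. Let the initial estimate be a regular sequence, not necessarily straight, whose individual reprojection errors are at most $\varepsilon\le\varepsilon_0$. Then $\sum_ig_i$ has a unique minimizer $\alpha^*$ in $|\alpha|_\infty\le\delta$, and it gives a local minimizer of (1). For every $m$ and every partition, all copies in Algorithm 1 are within $C\varepsilon\kappa^t$ of $\alpha^*$ in $|\cdot|_\infty$ after $t$ rounds.*

The hypothesis concerns each observation separately. The accumulated drift of the initial estimate need not be small.

### 4.3. Implementation Details

Algorithm 1 communicates only between nodes that share a point. Its rate can be independent of the network diameter because the output is in local frames. World coordinates require one final composition of the transitions. For consecutive blocks this takes one exchange with a root node, or $O(l)$ exchanges between neighbours. In the projective case a final generic homography keeps all points finite.

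The change of error measure costs only a logarithm. At an exact solution, Lemma C.1 gives $c|\alpha|\le\operatorname{dist}(v,F)\le Cm^p|\alpha|$ for the first-order displacement $v$ described by $\alpha$. The linearization of Algorithm 1 is a uniform contraction, by (10) below. So $O(\log m)$ rounds and the final composition halve the error in the points.

For point consensus, [4] uses the schedule $\rho^t=(1+\eta)^t\rho^0$. By (7) below, the linearized iteration moves a unit vector attaining $\lambda$ by at most $\frac12\sqrt\lambda\sum_t(\rho^t)^{-1/2}$ over the entire run. For fixed $\rho^0$ and $\eta$ this is $O(m^{-p})$. On a long straight sequence, almost all of this error therefore remains forever.

## 5. Comparison of Costs

We report no experiments. The table gives the rounds needed to halve a worst-case linearized error in the setting of Theorem 4.3.

| Method | Calibrated | Projective |
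|---|---|---|
| Points, best constant penalty | $\Theta(m^2)$ | $\Theta(m^3)$ |
| Points, best schedule | $\Theta(m^{3/2}l^{1/2})$ | $\Theta(m^{5/2}l^{1/2})$ |
| Points, fixed weights, $l\ge24$, $w_1/w_0$ bounded | $\Omega(ml)$ | $\Omega(m^2l)$ |
| Shapes, before the final composition | $O(\log m)$ | $O(\log m)$ |

If a round is charged $(m/l)^3$, as in [4], the best schedule takes parallel time of order $m^p(m/l)^{5/2}$. For projective cameras this is never of smaller order than the $m^3$ of one dense central step. For calibrated cameras it is smaller only when a node has $o(m^{2/5})$ cameras. A banded central step takes $O(m)$ operations, which is fewer than the number of rounds in either case.

These statements concern long sequences. They do not contradict the speed-ups measured in [4] on other data.

## 6. Conclusion

Near an exact solution, the best round count of point consensus is fixed, up to a constant, by the angle between consistent deformations and those that are free for every node. On straight regular sequences this angle is polynomially small, with an exponent set by the gauge group. Consensus on shapes removes the dependence on length for regular sequences with small reprojection errors.

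The optimal schedule is established only for exact measurements, and the lower bounds do not cover momentum, rescaled multipliers or camera consensus. Sequences with loop closures, where the transitions satisfy global constraints, remain open.

## Supplementary Material

### A. Proof of Theorem 4.1

**Lower bound.** For $z=v\in V$ we have $\Pi^\perp x=-\Pi^\perp u$, so (4) gives $|v-T_\rho v|=|u|=|v-Qv|$. The spectral theorem then yields

$$|v-T_\rho v|=|H(\rho+H)^{-1}v|\le\min\Big\{\operatorname{dist}(v,N),\ \tfrac12\sqrt{\langle v,Hv\rangle/\rho}\Big\}. \tag{7}$$

Let $v$ attain $\sin\theta$, and start at $z^0=v$. Since $T_\rho$ is non-expansive, $|z^t-v|\le|z^{t-1}-v|+|T_\rho v-v|$ for the penalty used in round $t$. Hence $|z^t-v|\le t\sin\theta$. The copies $x^t=Qz^{t-1}$ satisfy the same bound, because $\|Q\|\le1$. As $\operatorname{dist}(v,F)=1$, the claims follow.

**Upper bound.** As $\rho\to\infty$, $T_\rho\to\Pi$. As $\rho\to0$,

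$$T_\rho\to T_0=\tfrac12\big(I+(2\Pi-I)(2\Pi_N-I)\big),$$

where $\Pi_N$ is the projection onto $N$.

The space $V_0$ has an orthonormal basis of eigenvectors $v$ of $\Pi\Pi_N$, with eigenvalues $\cos^2\varphi$ and $\varphi\in[\theta,\pi/2]$. For $\varphi<\pi/2$, $T_0$ acts on the plane spanned by $v$ and $\Pi_Nv$ as $\cos\varphi$ times a rotation by $\varphi$ (compare [1]). For $\varphi=\pi/2$, $T_0v=0$. In either case, for $t\ge1$,

$$\Pi T_0^t v=\cos^t\!\varphi\,\cos(t\varphi)\,v.$$

Let $K$ be the least integer with $2^K\ge4/\sin\theta$. Apply $\Pi$, which maps $F^\perp$ onto $V_0$, and then apply $\Pi T_0^{2^i}$ for $i=0,\dots,K-1$. Each basis vector is multiplied by a number of modulus at most

$$\prod_{i=0}^{K-1}|\cos(2^i\varphi)|=\frac{|\sin(2^K\varphi)|}{2^K\sin\varphi}\le\frac14 .$$

This takes $2^K+K\le\frac32\,2^K\le12/\sin\theta$ rounds. By continuity, sufficiently small and large positive penalties give norm at most $\frac12$. ∎

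### B. Proof of Theorem 4.2

Write $T=T_\rho$ and work on $F^\perp$, which is invariant under $H$ and $\Pi$.

**Lower bounds.** If $|z-Tz|\le\beta|z|$, then $|T^tz|\ge(1-t\beta)|z|$, so $R(\rho)\ge1/(2\beta)$.

Let $v$ attain $\lambda$, so that $\Pi Hv=\lambda v$. For $z=v+Hv/\rho$ we have $|z|\ge1$ and, by (4), $|z-Tz|=\lambda/\rho$.

Next let $w$ and $v\in V_0$ attain $S$. Then $w$ is a top eigenvector of the Schur complement of $H$ on $V^\perp$, so $H(w+v)=Sw$. For $z=w+v+Sw/\rho$ we have $|z|\ge S/\rho$ and $|z-Tz|=1$.

**A resolvent bound.** Put $K=25\max\{\rho/\lambda,L/\rho\}$. Then $K^2\ge625L/\lambda\ge625$. We claim that, over $\mathbb C$,

$$|(\zeta-T)z|\ge|z|/K\qquad\text{whenever }|\zeta|=1. \tag{8}$$

Suppose instead that $|z|=1$ and $\epsilon=|(\zeta-T)z|<1/K$. Write $z=x+u$ as in (3), and let $E=\langle x,Hx\rangle$. Since $1-|Tz|^2\le2\epsilon$, (4) gives

$$E\le\rho\epsilon,\qquad|\Pi^\perp x|\le|z-Tz|\le\sqrt{2\epsilon}<0.29,\qquad|u|^2\le LE/\rho^2\le\tfrac1{25}.$$

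Thus $|\Pi^\perp z|\le\frac12$ and $|\Pi x|\ge\frac12$.

Let $J=2\Pi-I$. The operator $JT=\frac12(J+2Q-I)$ is self-adjoint, and $\langle z,Jz\rangle=1-2|\Pi^\perp z|^2\ge\frac12$. Taking the imaginary part of $\langle Jz,(\zeta-T)z\rangle$ therefore gives $|\operatorname{Im}\zeta|\le2\epsilon$.

Also $|\zeta-1|\le\epsilon+|z-Tz|<1$, so $\operatorname{Re}\zeta>0$ and $|\zeta-1|\le\sqrt2\,|\operatorname{Im}\zeta|\le3\epsilon$. This improves the earlier estimate to $|\Pi^\perp x|\le|z-Tz|\le4\epsilon$. Since $\Pi x\in V_0$,

$$\frac\lambda4\le\langle\Pi x,H\Pi x\rangle\le2E+2L|\Pi^\perp x|^2\le2\rho\epsilon+32L\epsilon^2\le\Big(\frac2{25}+\frac{32}{625}\Big)\lambda .$$

This is a contradiction, which proves (8).

**Decay.** Fix $t\ge2$ and a unit vector $z$. Let $y_s=\sin(\pi s/t)\,T^sz$ for $0\le s\le t$, and $y_s=0$ otherwise. The sequence $y_{s+1}-Ty_s$ has at most $t$ non-zero terms, each of norm at most $\pi/t$. Its Fourier transform is $(\zeta-T)\hat y(\zeta)$. By Parseval's identity and (8),

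$$\frac t2\,|T^tz|^2\le\sum_s|y_s|^2\le K^2\,\frac{\pi^2}{t}.$$

So $\|T^t\|\le\sqrt2\,\pi K/t$, which is at most $\frac12$ for $t=\lceil2\sqrt2\,\pi K\rceil\le9K$. ∎

### C. Two Lemmas on Sequences

We identify a displacement of the points with the corresponding element of $V$. A point has at most $r$ copies, so the two norms are equivalent.

By (c), $|\xi|_s=|\xi(X_s)|$ is a norm on $\mathfrak g$. By compactness of $\mathcal K$, it is uniformly equivalent to $|\cdot|_{s+1}$, and to the norm of the coefficients of $\xi$ expanded about any point within bounded distance of $G_s$.

**Lemma C.1** *Let $v$ be a displacement of a regular sequence. On $G_s$ write $v=\xi_s(X_s)+\sigma_s$, with $\xi_s\in\mathfrak g$ and $\sigma_s$ orthogonal to the gauge motions. Put $\tau_s=\xi_{s+1}-\xi_s$. Then*

$$|\sigma_s|+|\sigma_{s+1}|+|\tau_s|_s\le C\big(e_{s+1}(v)+e_{s+2}(v)\big)\qquad(s<\bar m), \tag{9}$$

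*and the distance from $v$ to the gauge motions is at most $Cm^{p-1/2}\sum_ie_i(v)$.*

*Proof.* Consider $e_{s+1}^2+e_{s+2}^2$ computed from the two groups of window $s$ alone. This is at most the full value. By (b) it is a quadratic form depending continuously on the window. By (c) and (d) its kernel is the $d$-dimensional space of gauge motions. Its least positive eigenvalue is therefore bounded below on $\mathcal K$.

Hence some $\xi\in\mathfrak g$ satisfies

$$|\sigma_s|^2+|\xi_s-\xi|_s^2+|\sigma_{s+1}|^2+|\xi_{s+1}-\xi|_{s+1}^2\le C\big(e_{s+1}(v)^2+e_{s+2}(v)^2\big),$$

which gives (9).

On $G_s$ we have $v-\xi_1(X_s)=\sigma_s+\sum_{s'<s}\tau_{s'}(X_s)$. The scene has diameter at most $Cm$ and the fields have degree at most $p-1$, so $|\tau_{s'}(X_j)|\le Cm^{p-1}|\tau_{s'}|_{s'}$. At each of the at most $qm$ points, $v$ thus differs from $\xi_1$ by at most $Cm^{p-1}\sum_ie_i(v)$. ∎

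**Lemma C.2** *In the setting of Theorem 4.3 there are $v\in V$ and $y\in N$ with $|v-y|^2\le Cl$ and the following property. For every $\xi\in\mathfrak g$ and every integer $l'$ with $24\le l'\le m$, putting $s_k=\lfloor km/l'\rfloor$,*

$$D:=\sum_{1\le k\le7l'/8}\ \sum_{j\in G_{s_k}}|v_j-\xi(X_j)|^2\ \ge\ c\,l'\,l^2m^{2p-2}.$$

*Proof.* Let $\mathcal B=\{b_k:l/3\le k\le2l/3\}$. Then $l/6\le|\mathcal B|\le l$ and $\mathcal B\subset(m/3-1,\,2m/3]$. With $h_b$ from (5), define

$$v_j=\sum_{b\in\mathcal B,\ b<s}h_b(X_j)\quad(j\in G_s),\qquad y_j^k=\sum_{b\in\mathcal B,\ b<\min c_k}h_b(X_j).$$

Each $y^k$ is a gauge motion, so $y\in N$. If camera $i\in c_k$ sees $j\in G_s$, then $y_j^k-v_j$ is the sum of $h_b(X_j)$ over $b\in\mathcal B$ with $s\le b<i$. There are fewer than $r$ such terms, each bounded by straightness. The sum is empty for all but $Cl$ copies, so $|v-y|^2\le Cl$.

Put $\phi(s)=\langle\mathbf a,\xi(s\mathbf a)\rangle$, a polynomial of degree at most two, and $\psi(s)=\sum_{b\in\mathcal B}(s-b)^{p-1}$. For $k\le l'/4$, $v$ vanishes on $G_{s_k}$. For $3l'/4\le k\le7l'/8$, it equals $\sum_{b\in\mathcal B}h_b$ there, and $\psi(s_k)\ge|\mathcal B|(m/16)^{p-1}$. The second range contains at least $l'/12$ indices. By the equivalence of norms,

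$$CD\ \ge\sum_{k\le l'/4}\phi(s_k)^2+\sum_{3l'/4\le k\le7l'/8}\big(\psi(s_k)-\phi(s_k)\big)^2 .$$

Let $\nu=\lfloor l'/12\rfloor\ge l'/24$. The triples $(s_k,s_{k+\nu},s_{k+2\nu})$, $1\le k\le\nu$, are disjoint, lie in the first range, and have spacing at least $m/48$. Lagrange interpolation on each triple, summed over $k$, gives $l'\max_{[0,m]}\phi^2\le CD$. Hence the sum of $\psi(s_k)^2$ over the second range is at most $CD$, which proves the claim. ∎

### D. Proof of Theorem 4.3

The seminorms $e_i$ are uniformly bounded and each point is seen $r$ times, so $S\le L\le C$.

**The angle.** Let $v\in V_0$ be a unit vector and $y\in N$. For $i\in c_k$ we have $e_i(\Pi y)=e_i\big((\Pi y-y)^k\big)$. This vanishes unless camera $i$ sees a shared point, and at most $2rl$ cameras do. Lemma C.1 and the Cauchy–Schwarz inequality give

$$\operatorname{dist}(\Pi y,F)\le Cm^{p-1/2}l^{1/2}\,|\Pi^\perp y|.$$

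Both $|\Pi^\perp y|$ and $|\Pi y-v|$ are at most $|y-v|$. Therefore $1=\operatorname{dist}(v,F)\le Cm^{p-1/2}l^{1/2}|y-v|$, which bounds $\sin\theta$ from below.

Conversely, for the vector $v$ of Lemma C.2 with $l'=m$,

$$\sin^2\theta\le\frac{\operatorname{dist}(v,N)^2}{\operatorname{dist}(v,F)^2}\le\frac{Cl}{l^2m^{2p-1}}.$$

**The eigenvalue $\lambda$.** Lemma C.1 and Cauchy–Schwarz give $\operatorname{dist}(v,F)^2\le Cm^{2p}\sum_ie_i(v)^2$ on $V$, so $\lambda\ge cm^{-2p}$.

For the converse, take $v$ from Lemma C.2 for the partition into single cameras, with $l'=m$. It satisfies $\sum_ie_i(v)^2\le C|v-y|^2\le Cm$ and $\operatorname{dist}(v,F)^2\ge cm^{2p+1}$. The first quantity does not depend on the partition, and the second changes by at most a factor $r$. Hence $\lambda\le Cm^{-2p}$.

**The constant $S$.** Let $b=b_1$. Cameras $b\in c_1$ and $b+1\in c_2$ both see $G_b$. For $i\in\{b,b+1\}$, let $J_i$ be the derivative of the image of $G_b$ in camera $i$ with respect to its points. Let $U_i$ be the space of vectors $J_i^Ty$, where $y\in\mathbb R^{2q}$ is orthogonal to all first-order changes of that image caused by perturbing the camera.

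By (a), $J_i^T$ is uniformly injective, so by (b) $\dim U_i=2q-d_c$. Each $U_i$ is orthogonal to the gauge motions of $G_b$, and so lies in a fixed space of dimension $3q-d$. Thus

$$\dim(U_b\cap U_{b+1})\ge q+d-2d_c\ge q-7\ge1.$$

Choose a unit vector $\omega$ in this intersection. The definition of $U_i$ gives $|\langle\omega,v\rangle|\le Ce_i(v)$ for every displacement $v$ and both cameras.

Let $w$ equal $\omega/\sqrt2$ on node 1, $-\omega/\sqrt2$ on node 2, and zero elsewhere. It is a unit vector in $V^\perp$. For $x=w+v$ with $v\in V$,

$$1=\langle w,x\rangle\le C\big(e_b(x^1)+e_{b+1}(x^2)\big)\le C\langle x,Hx\rangle^{1/2}.$$

So $S\ge c$. The statements about $R(\rho)$ and $R_*$ now follow from Theorems 4.1 and 4.2.

**Weights.** The proof of Theorem 4.1 applies in the weighted inner product, with $W^{-1}H$ in place of $H$, and the spaces $V,N,F$ are unchanged. Use Lemma C.2 with $l'=l$, so that every group $G_{s_k}$ occurring in it is shared. In the weighted norm, $\operatorname{dist}(v,N)^2\le Cw_1l$ and $\operatorname{dist}(v,F)^2\ge cw_0\,l^3m^{2p-2}$. Hence $1/\sin\theta\ge c\sqrt{w_0/w_1}\,m^{p-1}l$. ∎

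### E. Proof of Theorem 4.4

In this section $V,\Pi,f,H,Q,T$ refer to shape coordinates, with $\rho=1$. The matrix $H$ is the Hessian of $f$ at $0$ when the measurements are replaced by the reprojections of the initial estimate.

**Step 1: uniform estimates.** Each $g_i$ involves boundedly many variables and a compact family of configurations. By (b) and the implicit function theorem, it is smooth in $\alpha$ and in the measurements, with uniformly bounded derivatives, once $\delta$ and $\varepsilon$ are small. Therefore, on $|x|_\infty\le\delta$,

$$|\nabla f(0)|_\infty\le C\varepsilon,\qquad\nabla^2f(x)=H+M(x),\qquad\|M(x)\|\le C(\delta+\varepsilon).$$

Give $\sigma_s$, $\tau_s$ and their copies the index $s$. Then $H$ and $M(x)$ couple only indices at distance at most $r$. Also $H\succeq0$ and $\|H\|\le C$.

The derivative of (6) at $0$ is the decomposition of Lemma C.1, with $\xi_1=0$. Squaring and summing (9) gives $\langle v,Hv\rangle\ge c|v|^2$ on all of $V$.

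**Step 2: the linear iteration contracts.** With $z=x+u$ as in (3),

$$|u|^2\le C\langle x,Hx\rangle,\qquad c|\Pi x|^2\le2\langle x,Hx\rangle+2\|H\|\,|\Pi^\perp x|^2 .$$

By (4), $|z|^2\le C(|z|^2-|Tz|^2)$. Hence, uniformly,

$$\|T\|\le\kappa_0<1. \tag{10}$$

**Step 3: a local norm.** For $0<\mu\le1$, let $D_a$ multiply the coordinates of index $s$ by $e^{-\mu|s-a|}$. Put $|z|_*=\max_a|D_az|$ over all indices $a$. Each index has boundedly many copies, so $|z|_\infty\le|z|_*\le C_\mu|z|_\infty$. The operator norm of a matrix $B$ for $|\cdot|_*$ is at most $\max_a\|D_aBD_a^{-1}\|$.

Each $D_a$ commutes with $\Pi$. Since $H$ and $M(x)$ are banded,

$$\|D_aHD_a^{-1}-H\|\le C\mu,\qquad\|D_aM(x)D_a^{-1}\|\le C(\delta+\varepsilon).$$

Set $Q_x=(I+\nabla^2f(x))^{-1}$. For small $\mu,\delta,\varepsilon$ it follows that $\|D_aQ_xD_a^{-1}-Q\|\le C(\mu+\delta+\varepsilon)$.

Fix $\mu$ and $\delta$ small enough that, for all small $\varepsilon$ and $|x|_\infty\le\delta$,

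$$\|Q\|_*\le2,\qquad\|QM(x)\|_*\le\tfrac12,\qquad\|\Pi Q_x+\Pi^\perp(I-Q_x)\|_*\le\kappa:=\tfrac{1+\kappa_0}2 .$$

We also require $\nabla^2f(x)\succeq-\frac12I$, and that $\nabla^2f(x)$ be positive definite on $V$. Step 1 allows both. From now on constants may depend on $\mu$.

**Step 4: the subproblems.** Let $|z|_*\le\delta/8$. The map $x\mapsto Q\big(z-\nabla f(x)+Hx\big)$ is $\frac12$-Lipschitz on the ball $|x|_*\le\delta$. Its value at $0$ has norm at most $2|z|_*+C\varepsilon$, which is less than $\delta/2$ for small $\varepsilon$.

It therefore has a fixed point $x(z)$ inside the ball. This point solves $x+\nabla f(x)=z$, is $4$-Lipschitz in $z$, and satisfies $|x(0)|_*\le C\varepsilon$. The subproblems are strongly convex on $|x|_\infty\le\delta$, so $x(z)$ is exactly the point computed by Algorithm 1.

**Step 5: convergence.** One round is the map $\mathcal T(z)=\Pi x(z)+\Pi^\perp(z-x(z))$. Its derivative is $\Pi Q_x+\Pi^\perp(I-Q_x)$ at $x=x(z)$, so $\mathcal T$ is $\kappa$-Lipschitz on $|z|_*\le\delta/8$. Moreover $|\mathcal T(0)|_*=|x(0)|_*\le C\varepsilon$.

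Choose $\varepsilon_0$ so that also $C\varepsilon_0\le(1-\kappa)\delta/8$. Then $\mathcal T$ maps this ball into itself, and its iterates from $0$ are within $C\varepsilon\kappa^t$ of a fixed point $z^*$. By Step 4 the copies are within $C\varepsilon\kappa^t$ of $x^*=x(z^*)$.

The fixed point equation says that $x^*\in V$ and $\nabla f(x^*)\in V^\perp$. So $x^*$ consists of copies of an interior critical point $\alpha^*$ of $\sum_ig_i$. This function is strongly convex on $|\alpha|_\infty\le\delta$, so $\alpha^*$ is its unique minimizer there.

Finally, for small $\delta$, (6) gives local coordinates on point configurations modulo gauge, and each camera minimizes its error among nearby cameras. Hence $\alpha^*$ gives a local minimizer of (1). ∎
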